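# When Does Gaussian PPO-Clip Attain Global Optimality? A Sharp Threshold for the Clipping Range

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-Clip with a Gaussian policy of learned variance is a default method for continuous control, yet the known global guarantees for PPO-Clip concern finite action sets. We determine when the Gaussian version attains global optimality. Let the probability ratio be clipped to $[\ell,u]$, let the advantage estimates be unbiased and noisy, and let each clipped objective be maximized over the mean and a scalar standard deviation. The answer depends on whether $\ell u>1$.

(i) If $\ell u\le1$, which includes every standard range $[1-\epsilon,1+\epsilon]$, non-stationary policies are traps. A small initial variance collapses to zero, and the mean freezes next to its starting point.

(ii) If $\ell u>1$, these traps disappear. With direct parameterization, all limit points are stationary on smooth nonlinear systems, and globally optimal when the optimal action values are concave. On the linear quadratic regulator, with a linear policy and a narrow range, the last iterate converges at the tight rate $\exp(-\Theta(\sqrt t))$.

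Away from the boundary $\ell u=1$, the same threshold decides whether the variance collapses when every update uses a finite batch of fixed, large size. The proofs rest on a reflection that compares the actions clipped from above with those clipped from below.

## 1 Introduction

Policy optimization methods improve a policy by solving a sequence of local surrogate problems. Trust Region Policy Optimization keeps each update local through a divergence constraint (Schulman et al. 2015). PPO-Clip does so by clipping the probability ratio (Schulman et al. 2017). In continuous control its policy is Gaussian, and the standard deviation is trained along with the mean, usually without an entropy bonus. The algorithm therefore sets its own exploration scale.

The global theory of PPO-Clip has been developed for finite action sets. Huang et al. (2024) gave global convergence results for a variant based on entropic mirror descent. They concluded that the clipping range enters only the constant in the rate, and they listed discrete actions as a limitation of their analysis. Later global results treat regularized softmax policies (Liu et al. 2025; arXiv:2612.14570).

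Results that reach beyond softmax policies establish stationarity. They assume a fixed covariance (Wang, Sharifi, and Fazlyab 2026) or bounded scores (Döring et al. 2026), so they do not cover a learned variance. Experiments, meanwhile, show that PPO can shrink its variance prematurely (Hämäläinen et al. 2020). Appendix F discusses further related work. This leaves a basic question: *Does PPO-Clip with a learned Gaussian policy attain global optimality, and how does the answer depend on the clipping range?*

We show that the answer is negative for the standard range. It becomes positive exactly when the range $[\ell,u]=[1-\epsilon_-,1+\epsilon_+]$ satisfies $\ell u>1$. We analyze the clipped objective itself, with clipping active, a fixed range, and no regularization.

**Our Contributions.**

- We prove a law for the change of the variance in one update (Theorem 1). At a non-stationary policy with small variance, the variance falls if $\ell u\le1$ and rises if $\ell u>1$. The law allows function approximation and inexact maximization.
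- Under direct parameterization, PPO-Clip attains global optimality on all concave instances if and only if $\ell u>1$ (Theorem 2).
- On the linear quadratic regulator we prove the same dichotomy. Above the threshold, narrow ranges take $\Theta(\log^2(1/\varepsilon))$ updates to reach accuracy $\varepsilon$ (Theorem 3).
- Variance collapse follows the same threshold when the objective is estimated from a batch of fixed size (Theorem 4).

## 2 Preliminaries

**Gaussian Policies.** Actions lie in $\mathbb R^n$. A policy is $\pi(\cdot|s)=\mathcal N(\mu(s),\sigma^2I)$, where $\mu$ belongs to a class $\mathcal M$ and $\sigma>0$. One update sees the environment through three objects attached to the current policy:

- a state distribution $\nu$;
- an action-value function $Q$, with advantage $A(s,a)=Q(s,a)-\mathbb E_{a'\sim\pi(\cdot|s)}Q(s,a')$;
- a random estimate $\hat A$ with $\mathbb E[\hat A\mid s,a]=A(s,a)$, such as a temporal-difference (TD) residual.

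We write $\kappa(s,a)=\mathbb E[|\hat A|\mid s,a]$. The conditional means of the positive and negative parts of $\hat A$ are then $p_\pm=(\kappa\pm A)/2$.

**Proximal Policy Optimization.** Fix $0<\ell<1<u$. For a candidate policy $\pi'$ with parameters $(\mu',\sigma')$, let $\rho=\pi'(a|s)/\pi(a|s)$ and $\bar\rho=\operatorname{clip}(\rho,\ell,u)$. The objective is
$$L=\mathbb E_{s\sim\nu,\,a\sim\pi}\big[\min\{\rho\hat A,\bar\rho\hat A\}\big].\tag{1}$$
It vanishes at $\pi'=\pi$. Unless stated otherwise, PPO-Clip takes $(\mu_{t+1},\sigma_{t+1})$ to be any maximizer of the objective built at $(\mu_t,\sigma_t)$.

We describe a candidate by its *step* $(m,\tau)$, where $m=(\mu'-\mu)/\sigma$ and $\tau=\log(\sigma'/\sigma)$. Writing $a=\mu(s)+\sigma z$ with $z\sim\mathcal N(0,I)$, we have
$$\log\rho=-n\tau+\tfrac12|z|^2-\tfrac12e^{-2\tau}|z-m(s)|^2.\tag{2}$$

**Regularity.** The one-step results use the following conditions. We verify them for the control problems of Sections 4 and 5.1.

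**Definition 1 (Regular Update).** An update is *$M$-regular* if one of the following two cases holds.

- **(a) Bounded case.** Every $m\in\mathcal M-\mathcal M$ satisfies $\nu(|m|\ge\|m\|/M)\ge1/M$, where $\|m\|=\sup_s|m(s)|$. We put $b(s)=1$.
- **(b) Gaussian case.** $\mathcal M$ consists of all linear maps, $\|\cdot\|$ is the operator norm, and $\nu=\mathcal N(0,\mathbf X)$ with $M^{-1}I\preceq\mathbf X\preceq MI$. We put $b(s)=1+|s|$.

In addition, for all $s$ and all $a=\mu(s)+y$,
$$|\nabla_aQ(s,\mu(s))|\le Mb(s),\qquad \|\nabla_a^2Q(s,a)\|\le M(1+|y|)^M,\tag{R1}$$
$$M^{-1}\le\kappa(s,\mu(s))\le Mb(s),\qquad|\kappa(s,a)-\kappa(s,\mu(s))|\le Mb(s)|y|(1+|y|)^M.\tag{R2}$$

Case (a) holds for every class, including networks of any width and depth, if there are finitely many states and each has probability at least $1/M$. By the Paley–Zygmund inequality it also holds for linear combinations of bounded features with nonsingular second moment. The lower bound in (R2) says that the advantage estimate remains noisy as the policy becomes deterministic.

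**Notations.** We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The positive constants $c,C$ may change from line to line. In one-step statements they depend only on $M,n,\ell,u$.

## 3 The Clipped Objective for Gaussian Policies

**Surrogate and Penalty.** Separating the two signs of $\hat A$ in (1) gives
$$L=S-\mathcal P,\qquad S=\mathbb E[\rho A],\qquad\mathcal P=\mathbb E\big[p_+(\rho-u)_++p_-(\ell-\rho)_+\big]\ge0.\tag{3}$$
For a bounded step, $S=O(\sigma)$, while $p_\pm$ are of order one. When $\sigma$ is small, the mean therefore moves until a small fraction of the actions is clipped. The variance is chosen mainly to reduce $\mathcal P$.

A *direction* is a function $v$ with $|v(s)|\le b(s)$ and $\mathcal M+\mathbb Rv\subseteq\mathcal M$. For example, a trainable output bias makes every constant unit vector a direction. The *slope* along $v$ is
$$G=\mathbb E_\nu\langle v(s),\nabla_aQ(s,\mu(s))\rangle.$$
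We write $\partial_v$ for the derivative along $h\mapsto m+hv$. At the zero step, $\partial_vL=\sigma G+O(\sigma^2)$.

**Theorem 1 (Variance Drift).** *There are $\bar\sigma,c,C>0$ such that the following holds for every $M$-regular update with $\sigma\le\bar\sigma$ and every step with $L\ge0$.*

*(i) $\|m\|\le C/\sqrt{\log(1/\sigma)}$ and $|\tau|\le C/\log(1/\sigma)$.*

*(ii) Suppose that some direction has $|G|\ge C\sigma$, and that $|\partial_vL|+|\partial_\tau L|\le c\sigma|G|$ at the step. Then*
$$\begin{cases}\tau\le-c/\log(1/\sigma)&\text{if }\ell u<1,\\ \tau\le-c/\log^2(1/\sigma)&\text{if }\ell u=1,\\ \tau\ge c/\log(1/\sigma)&\text{if }\ell u>1.\end{cases}$$

Every maximizer meets the two conditions on $L$. So does any inner solver that does not decrease $L$ and reduces these two derivatives to a small constant fraction of the initial one.

**Corollary 1 (Trapping and Escape).** *Fix $\bar\mu$ and $d_0>0$. Suppose that every update made from the region*
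$$\mathcal D=\{\|\mu-\bar\mu\|\le d_0,\ \sigma\le d_0\}$$
*is $M$-regular and has a direction with $|G|\ge1/M$. There is $\sigma_*\in(0,d_0/2]$, depending only on $d_0,M,n,\ell,u$, such that the following holds whenever $\|\mu_0-\bar\mu\|\le d_0/2$ and $\sigma_0\le\sigma_*$.*

*(i) If $\ell u\le1$, then $\sigma_t\downarrow0$ and $\sum_t\|\mu_{t+1}-\mu_t\|\le C\sigma_0\log^2(1/\sigma_0)$.*

*(ii) If $\ell u>1$, then some iterate has $\sigma_t\in[\sigma_*,2\sigma_*]$ and $\|\mu_t-\bar\mu\|\le d_0$.*

The proofs are in Appendices A and B. Their main idea is to reflect the actions through a point close to the new mean. If $\ell u\le1$ and the variance does not fall, the reflection sends actions with $\rho<\ell$ to more likely actions with $\rho>u$. The upper clip then dominates the penalty, and lowering the variance improves the objective. If $\ell u>1$, the two clips exchange roles.

## 4 Direct PPO-Clip

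### 4.1 Direct Policy Parameterization

Consider a system with finite horizon $H$, states in $\mathbb R^k$, and dynamics
$$s_{h+1}=f_h(s_h,a_h)+\zeta_h,\qquad\zeta_h\sim\mathcal N(0,\mathbf W),\quad\mathbf W\succ0.$$
The observed reward is $r_h(s_h,a_h)+\xi_h$. All noise variables are independent.

**Assumption 1 (Smooth System).** The functions $f_h$ and $r_h$ are $C^2$, and they and their first two derivatives grow at most polynomially. Each $r_h$ is bounded above, and $r_h(s,a)\to-\infty$ as $|a|\to\infty$ for each $s$. Each $\xi_h$ has mean zero and $0<\mathbb E|\xi_h|<\infty$.

Under direct parameterization, the analogue of the tabular setting, each stage and state has its own mean and standard deviation. PPO-Clip maximizes (1) separately at each of them, breaking ties measurably. We write $V_h^{(t)}$ and $Q_h^{(t)}$ for the values of the $t$-th policy. The estimate is the TD residual
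$$\hat A=r_h(s,a)+\xi_h+V^{(t)}_{h+1}(s')-V^{(t)}_h(s).$$
The initial mean $\mu_0$ is measurable with polynomial growth, and $\sigma_0>0$ is constant. We suppress the stage index of policies.

### 4.2 Global Convergence of PPO-Clip with Direct Parameterization

**Theorem 2 (Threshold for Global Optimality).** *Under Assumption 1, the updates exist and the values increase to limits $V_h^{(\infty)}$ and $Q_h^{(\infty)}$.*

*(i) Let $\ell u>1$. For every initialization, stage and state, the sequence $(\mu_t(s),\sigma_t(s))$ is bounded. Each of its limit points, including those with $\sigma=0$, is a critical point of*
$$(\mu,\sigma)\mapsto\mathbb E_z\,Q_h^{(\infty)}(s,\mu+\sigma z).$$
*If every optimal action-value function $Q_h^*(s,\cdot)$ is concave, then $V_h^{(t)}(s)\to V_h^*(s)$ for all $h$ and $s$.*

*(ii) Let $\ell u\le1$. Let $V_h^{\mu_0}$ and $Q_h^{\mu_0}$ be the values of the deterministic policy $\mu_0$. Suppose that $\nabla_aQ_h^{\mu_0}(s,\mu_0(s))\ne0$ for all $h$ and almost every $s$. Then, at every state where this gradient is nonzero,*
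$$\lim_{\sigma_0\to0}\ \sup_{t\ge0}\big|V_h^{(t)}(s)-V_h^{\mu_0}(s)\big|=0.\tag{4}$$

*Consequently, PPO-Clip attains global optimality on every concave instance from every initialization if and only if $\ell u>1$.*

The concavity condition holds whenever $f_h$ is affine and $r_h$ is jointly concave. The theorem places no restriction on the width of the range. In (4), the supremum over $t$ comes before the limit, so training longer does not help.

Noise is needed for the positive half of the theorem, but not for the negative half.

**Proposition 1 (Exact Advantages).** *Let $n=1$ and use $\hat A=A$ in place of the TD residual. Under the gradient condition of Theorem 2(ii), the conclusion (4) holds for every range $0<\ell<1<u$.*

Both proofs are in Appendix C.

## 5 PPO-Clip with Shared Parameters

We now let all states share the parameters of the mean and one standard deviation.

### 5.1 Convergence Guarantee on the Linear Quadratic Regulator

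The dynamics are $s'=\mathbf As+\mathbf Ba+\zeta$ with $\zeta\sim\mathcal N(0,\mathbf W)$. The cost is $s^\top\mathbf Qs+a^\top\mathbf Ra$, and $\mathbf Q,\mathbf R,\mathbf W\succ0$. Policies have the form $\mathcal N(Ks,\sigma^2I)$.

For a stabilizing gain $K$, let $J(K,\sigma)$ be the average cost, and let $J^*$ be the optimal average cost. The distribution $\nu$ is the stationary law of the current policy, and $\hat A$ is its TD residual, with reward equal to minus the cost. The process noise is the only noise in $\hat A$. Each update maximizes (1) over all $(K',\sigma')$, with no stability constraint.

**Theorem 3 (Tight Convergence Rate).** *Let $K_0$ be stabilizing.*

*(i) For every $\bar J$ there is $\epsilon_0>0$, depending only on the system and $\bar J$, with the following property. Suppose that $J(K_0,\sigma_0)\le\bar J$ and*
$$\ell u>1,\qquad1-\ell\le\epsilon_0,\qquad u-1\le2(1-\ell).$$
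*Then every $K_t$ is stabilizing, the cost decreases, and*
$$c\,e^{-C\sqrt t}\le J(K_t,\sigma_t)-J^*\le C\,e^{-c\sqrt t}.$$
*Here $c,C$ depend on the system, the range and the initialization.*

*(ii) Suppose that $\ell u\le1$ and $J(K_0,0)>J^*$. For all sufficiently small $\sigma_0$, we have $\sigma_t\to0$, and $K_t$ converges to a suboptimal gain $K_\infty$. Moreover,*
$$\|K_\infty-K_0\|\le C\sigma_0\log^2(1/\sigma_0),$$
*with $C$ independent of $\sigma_0$.*

The proof is in Appendix D. The bound $\epsilon_0$ is uniform as $\sigma_0\to0$, so the two parts apply to the same initial policies. In part (i), Theorem 1 keeps $\sigma_t^2$ comparable to the optimality gap, although the algorithm does not know that gap.

### 5.2 Batches of Fixed Size

Let $\mathcal M$ be a linear space of finite dimension, and consider $M$-regular updates in the bounded case. Assume also that
$$\mathbb E[|\hat A|^3\mid s,a]\le M(1+|a-\mu(s)|)^M.$$
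*Sampled PPO-Clip* draws $N$ fresh independent triples $(s,a,\hat A)$ at each update. It maximizes the sample average $\hat L$ of (1) over the steps with $\|m\|\le1$ and $|\tau|\le1/10$. This cap ensures that a maximizer exists, and the proof shows that it is inactive with high probability. Constants may now also depend on $\dim\mathcal M$.

**Theorem 4 (Variance Drift with Finite Batches).** *Let $\ell u\ne1$ and $\delta=\max\{\sigma,N^{-1/4}\}$. There are $\bar\delta,c>0$ such that, if $\delta\le\bar\delta$ and some direction has $|G|\ge1/M$, then*
$$\operatorname{sign}(\ell u-1)\,\mathbb E[\tau]\ge c/\log(1/\delta).$$
*Now fix $N\ge\bar\delta^{-4}$, and suppose that these hypotheses hold throughout the region $\mathcal D$ of Corollary 1, with $d_0\le\bar\delta$.*

*(i) Let $\ell u<1$ and $\mu_0=\bar\mu$. For each $\alpha>0$ there is $C_{\alpha,N}$ such that, for all small $\sigma_0$, the following holds with probability at least $1-\alpha$: $\sigma_t\to0$ geometrically and $\sum_t\|\mu_{t+1}-\mu_t\|\le C_{\alpha,N}\sigma_0$.*

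*(ii) Let $\ell u>1$. Almost surely, the iterates leave $\mathcal D$ after every visit.*

The proof is in Appendix E.

### 5.3 Understanding the Clipping Mechanism

**Origin of the Threshold.** The following calculation is only for intuition. Take $n=1$. With noisy advantages, clipping acts like the constraint $\ell\le\rho\le u$ on a wide interval $|z|\le R$, where $\log\rho\approx mz+\tau z^2$. For a nearly symmetric range, the mean moves farthest when both ends of the constraint are tight:
$$mR+\tau R^2=\log u,\qquad-mR+\tau R^2=\log\ell.$$
Adding the two equations gives $2\tau R^2=\log(\ell u)$.

The standard range has $\ell u=1-\epsilon^2$. Each update then gives up some variance in exchange for a slightly longer step. Later steps are proportional to $\sigma$, so their total length is finite.

**Characterization of Common Ranges.**

| Range | $\ell u$ | Non-stationary Gaussian policies of small variance |
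|---|---|---|
| $[1-\epsilon,1+\epsilon]$ (Schulman et al. 2017) | $1-\epsilon^2$ | trap the iterates |
| $[1/(1+\epsilon),1+\epsilon]$ (Andrychowicz et al. 2021) | $1$ | trap the iterates |
| $[0.8,1.28]$ (Yu et al. 2025) | $1.024$ | are escaped |

The last range was chosen empirically to counter entropy collapse in language models. It lies just above the threshold, although our theorems make no claim about softmax policies.

## 6 Concluding Remarks

For Gaussian policies, the clipping range decides whether PPO-Clip reaches the optimum, and the standard range lies on the wrong side of the threshold. Raising the upper clip above $1/\ell$ removes the obstruction.

The analysis has four limitations:

- The covariance is a multiple of the identity. Separately learned coordinate variances remain open when $n>1$.
- The advantage estimates are unbiased.
- The inner problem is solved at least approximately, so a few very small gradient steps are not covered.
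- The global convergence statements use the population objective. For fixed batches we prove only the dichotomy of Theorem 4.

# Appendix

## A Supporting Lemmas for Theorem 1

Separating the signs of $\hat A$ also gives
$$L=\mathbb E[\bar\rho A]-\mathbb E\big[p_+(\ell-\rho)_++p_-(\rho-u)_+\big].\tag{5}$$
Since $\mathbb EA=0$, it follows that
$$\mathbb E\big[\min\{p_+,p_-\}\,|\rho-\bar\rho|\big]\le(u-\ell)\,\mathbb E|A|-L.\tag{6}$$

We also use a weak form of the classical Remez inequality.

**Lemma 1 (Quadratic Polynomials).** *For each Euclidean ball there is a constant $C$ with the following property. If a polynomial of degree at most two has absolute value at most $\eta$ on half of the ball, by volume, then its coefficients are at most $C\eta$ in absolute value.*

*Proof.* Otherwise there are polynomials with unit coefficient norm that are bounded by $1/j$ on half of the ball, for $j=1,2,\dots$. A subsequence converges uniformly to a nonzero polynomial. Every sublevel set $\{|\cdot|\le\eta\}$ of the limit fills at least half of the ball, and hence so does its zero set. This is impossible. ∎

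For the rest of this appendix, fix an $M$-regular update, a sufficiently small $\delta\ge\sigma$, and a step with $L\ge-\delta$. Put
$$R=\sqrt{\log(1/\delta)},\qquad\kappa_0(s)=\kappa(s,\mu(s)).$$
All $o(1)$ terms are uniform as $\delta\to0$. Taylor's theorem, (R1) and (R2) give, at $a=\mu(s)+\sigma z$,
$$|A|+|p_\pm-\kappa_0(s)/2|\le C\sigma b(s)(1+|z|)^{M+2}.\tag{7}$$

Let $w\sim\mathcal N(0,I)$. Choose $\Lambda=\Lambda(M,n)$ so that the events $\{b(s)>\Lambda R\}$ and $\{|w|>\Lambda R\}$ have probability $O(\delta^8)$. By Cauchy–Schwarz, they contribute $O(\delta^4)$ to the expectation of any fixed polynomial in $b(s)$ and $|w|$. We call $s$ *typical* if $b(s)\le\Lambda R$.

**Lemma 2 (Size of the Step).** *We have $|\tau|\le C/R^2$ and $\|m\|\le C/R$. Moreover, $|m(s)|\le C/R$ at every typical state.*

*Proof.* By (2), the polynomial $y\mapsto\log\rho(s,Ry)$ has quadratic part $\frac12R^2(1-e^{-2\tau})|y|^2$ and linear coefficient $Re^{-2\tau}m(s)$. Lemma 1, applied on the unit ball, shows that each state satisfies one of two alternatives:

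1. $|\tau|\le C/R^2$ and $|m(s)|\le C/R$.
2. $\rho\notin[\ell/2,2u]$ on at least half of the ball $\{|z|\le R\}$.

In the second case, $|\rho-\bar\rho|\ge\ell/2$ on a subset of this ball with Gaussian measure at least $ce^{-R^2/2}=c\sqrt\delta$. If $s$ is typical, (7) gives $p_\pm\ge1/(4M)$ on the ball. The right side of (6) is $O(\delta)$, so the second alternative has $\nu$-probability $O(\sqrt\delta)$. Thus
$$|\tau|\le C/R^2,\qquad\nu(|m|>C/R)\le C\sqrt\delta.\tag{8}$$

In the bounded case, (8) forces $\|m\|/M\le C/R$.

In the Gaussian case, some one-dimensional projection of $m(s)$ is a centered Gaussian with standard deviation at least $\|m\|/\sqrt M$. It exceeds $R/2$ standard deviations with probability at least $e^{-R^2/4}$, which is larger than $C\sqrt\delta$. Hence (8) forces $\|m\|\le C/R^2$, and so $|m(s)|\le C/R$ at typical states. ∎

We now standardize the action under the new policy by writing $z=m+e^\tau w$, where $m=m(s)$. Then $\log\rho$ becomes
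$$\lambda(w)=-n\tau+\tfrac12|m|^2+e^\tau\langle m,w\rangle+\beta|w|^2,\qquad\beta=\tfrac12(e^{2\tau}-1)\ge\tau.\tag{9}$$
For a typical state, define
$$\mathcal U=\{|w|\le\Lambda R:\lambda(w)>\log u\},\qquad\mathcal L=\{|w|\le\Lambda R:\lambda(w)<\log\ell\},$$
$$I_+=\mathbb E_w[(|w|^2-n)\mathbf 1_{\mathcal U}],\qquad I_-=\mathbb E_w[(|w|^2-n)\mathbf 1_{\mathcal L}].$$
Lemma 2 gives $|\lambda(w)|\le C(R^{-2}+|w|/R+|w|^2/R^2)$. Therefore
$$|w|\ge cR\quad\text{on }\mathcal U\cup\mathcal L.\tag{10}$$
In particular, $I_\pm\ge0$.

The next two lemmas assume that $\tau$ contradicts the conclusion of Theorem 1. For a small constant $c_0$, this condition is
$$\begin{cases}\tau\ge-c_0/R^2&\text{if }\ell u<1,\\ \tau\ge-c_0/R^4&\text{if }\ell u=1,\\ \tau\le c_0/R^2&\text{if }\ell u>1.\end{cases}\tag{W}$$

**Lemma 3 (Reflection).** *Assume (W) with $c_0$ sufficiently small. At every typical state, $I_-\le(1-c)I_+$ if $\ell u\le1$, and $I_+\le(1-c)I_-$ if $\ell u>1$.*

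*Proof.* Let $\omega=\frac14\min\{\log u,\log(1/\ell)\}$. By Lemma 2 we may assume $e^\tau\le3/2$.

*Case $\ell u\le1$.* Take $w\in\mathcal L$. By (9), (10) and (W),
$$e^\tau\langle m,w\rangle\le\log\ell-\tau(|w|^2-n)\le\log\ell+c_0\Lambda^2.$$
For small $c_0$ this gives $\langle m,w\rangle\le-\omega$, and hence $|m|\ge\omega/(\Lambda R)$. Put $w'=-w-m/2$. Then
$$|w'|^2=|w|^2+\langle m,w\rangle+|m|^2/4\le|w|^2-\omega/2.\tag{11}$$
Moreover,
$$\begin{aligned}\lambda(w)+\lambda(w')&=-2n\tau+(1-e^\tau/2)|m|^2+\beta(|w|^2+|w'|^2)\\&\ge\tfrac14|m|^2+\tau(|w|^2+|w'|^2-2n)\\&\ge\frac{\omega^2}{4\Lambda^2R^2}-2\Lambda^2R^2(-\tau)_+.\end{aligned}$$
By (W), the last expression is at least $\log(\ell u)$ for small $c_0$, both when $\ell u<1$ and when $\ell u=1$. Since $\lambda(w)<\log\ell$, we obtain $\lambda(w')>\log u$. Together with (11), this gives $w'\in\mathcal U$.

*Case $\ell u>1$.* Now (W) gives $\beta\le2c_0/R^2$. Take $w\in\mathcal U$. Then
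$$e^\tau\langle m,w\rangle\ge\log u-2c_0\Lambda^2-o(1),$$
so $\langle m,w\rangle\ge\omega$. The point $w'=-w+m/2$ again satisfies $|w'|^2\le|w|^2-\omega/2$. Also,
$$\lambda(w)+\lambda(w')\le4c_0\Lambda^2+o(1)\le\log(\ell u).$$
Hence $w'\in\mathcal L$.

In both cases, the map $w\mapsto w'$ is injective and preserves volume. Up to a common constant, $I_\pm$ integrate the weight $(x-n)e^{-x/2}$ at $x=|w|^2$. The logarithmic derivative of this weight is at most $-1/4$ for $x\ge n+4$, and $|w'|^2\ge n+4$ by (10). So the weight at $w$ is at most $e^{-\omega/8}$ times the weight at $w'$. Integrating proves the lemma. ∎

**Lemma 4 (Comparison of Derivatives).** *Assume (W). Let $\chi=1/R$ in the bounded case and $\chi=1$ in the Gaussian case. For every direction $v$,*
$$|\sigma G-\partial_vL|\le C\chi|\partial_\tau L|+C\sigma^2+C\delta^4.$$

*Proof.* At each state, the sets $\{\rho=\ell\}$ and $\{\rho=u\}$ are null, because $\log\rho$ is either a nonconstant polynomial or zero. Dominated convergence therefore lets us differentiate (3). The scores of the new Gaussian in $\tau$ and $m$ are $|w|^2-n$ and $e^{-\tau}w$. With $q=p_+\mathbf 1_{\{\rho>u\}}-p_-\mathbf 1_{\{\rho<\ell\}}$, we get
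$$\partial_\tau\mathcal P=\mathbb E_{s,w}[q\,(|w|^2-n)],\qquad\partial_v\mathcal P=e^{-\tau}\mathbb E_{s,w}[q\,\langle v(s),w\rangle].$$

Atypical states and the event $|w|>\Lambda R$ contribute $O(\delta^4)$. On the remaining set, (7) gives $p_\pm=(1+o(1))\kappa_0/2$. Let
$$\mathcal I=\mathbb E_\nu[\kappa_0(I_++I_-);\ s\text{ typical}].$$
By Lemma 3, $I_+-I_-$ has the same sign at all typical states, and its absolute value is at least $c(I_++I_-)$. Hence
$$|\partial_\tau\mathcal P|\ge c\mathcal I-C\delta^4.$$
By (10), $|v(s)||w|\le C\chi(|w|^2-n)$ on $\mathcal U\cup\mathcal L$. Therefore
$$|\partial_v\mathcal P|\le C\chi\mathcal I+C\delta^4\le C\chi|\partial_\tau\mathcal P|+C\delta^4.\tag{12}$$

Next, $S=\mathbb E_{s,w}A(s,\mu(s)+\sigma(m+e^\tau w))$. The Hessian bound in (R1) and $\mathbb Ew=0$ give
$$\partial_vS=\sigma G+O(\sigma^2),\qquad\partial_\tau S=O(\sigma^2).$$
Substituting $\mathcal P=S-L$ into (12) proves the lemma. ∎

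## B Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take $\delta=\sigma$. Part (i) is Lemma 2. For part (ii), suppose that (W) holds. Lemma 4 then gives
$$\sigma|G|\le C_1(|\partial_vL|+|\partial_\tau L|)+C_1\sigma^2$$
for a constant $C_1$. This is impossible if $|G|\ge4C_1\sigma$ and $|\partial_vL|+|\partial_\tau L|\le\sigma|G|/(4C_1)$. So (W) fails, which is the claim. ∎

**Proof of Corollary 1.** Take $\sigma_*$ small enough that Theorem 1 applies to every update from $\mathcal D$ with $\sigma_t\le\sigma_*$. For such an update,
$$\tfrac12\le\sigma_{t+1}/\sigma_t\le2,\qquad|\sigma_{t+1}-\sigma_t|\ge c\sigma_t/\log^2(1/\sigma_t).$$
Consequently,
$$\|\mu_{t+1}-\mu_t\|\le C\sigma_t\le C\Big|\int_{\sigma_t}^{\sigma_{t+1}}\log^2(1/x)\,dx\Big|.$$
Along consecutive updates of this kind, $\sigma_t$ is monotone, so the integrals telescope. Decrease $\sigma_*$ until
$$C\int_0^{2\sigma_*}\log^2(1/x)\,dx\le d_0/2.$$
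By induction, the mean cannot leave the ball of radius $d_0$ during these updates.

If $\ell u\le1$, then $\sigma_t$ decreases forever. The lower bound on the decrement forces its limit to be zero. The total movement of the mean is at most $C\int_0^{\sigma_0}\log^2(1/x)\,dx\le C\sigma_0\log^2(1/\sigma_0)$.

If $\ell u>1$, then $\tau\ge c/\log(1/\sigma_0)$ until $\sigma_t$ reaches $\sigma_*$. This takes finitely many updates, and the first such iterate has $\sigma_t\le2\sigma_*$. ∎

## C Direct PPO-Clip and Proofs

### C.1 Supporting Lemma

**Lemma 5 (Improvement and Regularity).** *Under Assumption 1, with either TD residuals or exact advantages, the following hold.*

*(i) The updates exist, and $V_h^{(t+1)}(s)-V_h^{(t)}(s)\ge\max L_t\ge0$, where $L_t$ is the objective at $(h,s)$.*

*(ii) At each $(h,s)$, the sequence $(\mu_t,\sigma_t)$ is bounded.*

*(iii) At each $(h,s)$, for means in a bounded set, (R1) holds with $M$ independent of $t$ and uniform over bounded $\sigma_0$. With TD residuals, so does (R2).*

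*Proof.* We show by induction on $t$ that $V_h^{(0)}\le V_h^{(t)}\le C$. The upper bound holds because the rewards are bounded above. The function $V_h^{(0)}$ has polynomial growth, uniformly over bounded $\sigma_0$. So the induction hypothesis gives a common polynomial envelope for the values.

Let $\varphi$ be the density of $\zeta_h$. Then
$$Q_h^{(t)}(s,a)=r_h(s,a)+\int V_{h+1}^{(t)}(s')\,\varphi(s'-f_h(s,a))\,ds'.\tag{13}$$
Differentiating $\varphi$ bounds $Q_h^{(t)}$ and its first two action derivatives by a polynomial independent of $t$. This gives (R1).

For TD residuals,
$$\kappa(s,a)=\int\mathbb E\big|r_h(s,a)+\xi_h+V_{h+1}^{(t)}(s')-V_h^{(t)}(s)\big|\,\varphi(s'-f_h(s,a))\,ds'.$$
The same argument bounds $\kappa$ and its local Lipschitz constant polynomially. For every real $x$,
$$\mathbb E|x+\xi_h|\ge\max\{|x|,\mathbb E|\xi_h|-|x|\}\ge\tfrac12\mathbb E|\xi_h|.\tag{14}$$
This gives (R2).

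As $(m,\tau)$ leaves compact sets, the Hellinger affinity $\mathbb E\sqrt\rho$ of the two Gaussians tends to zero. Thus $\rho\to0$ in probability. By (5), $\limsup L\le-\ell\,\mathbb Ep_+=-\ell\,\mathbb E\kappa/2$. This is negative, also for exact advantages, since $Q_h^{(t)}(s,\cdot)$ is not constant. As $L$ is continuous, a maximizer exists.

Backward induction on $h$ now gives $Q_h^{(t+1)}\ge Q_h^{(t)}$ and
$$V_h^{(t+1)}(s)\ge\mathbb E_{a\sim\pi_{t+1}}Q_h^{(t)}(s,a)=V_h^{(t)}(s)+S\ge V_h^{(t)}(s)+\max L_t.$$
This closes the induction on $t$ and proves (i) and (iii).

Finally, $V_h^{(0)}(s)\le\mathbb E_zr_h(s,\mu_t+\sigma_tz)+C$. The right side tends to $-\infty$ as $|\mu_t|+\sigma_t\to\infty$, which proves (ii). ∎

### C.2 Proof of Theorem 2

The values increase to limits by Lemma 5.

**Part (i).** Fix $(h,s)$ and define $\Psi_t(\mu,\sigma)=\mathbb E_zQ_h^{(t)}(s,\mu+\sigma z)$ on $\mathbb R^{n+1}$. By (13) and dominated convergence, $\Psi_t\to\Psi_\infty$ and $\nabla\Psi_t\to\nabla\Psi_\infty$ locally uniformly.

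Consider a step $(m,\tau)$ of small length $\eta$. Since the iterates are bounded,
$$S=\sigma_t\langle\nabla\Psi_t(\mu_t,\sigma_t),(m,\tau)\rangle+O(\eta^2),$$
uniformly in $t$. Also $|\rho-\bar\rho|\le C(\rho-1)^2$, so $\mathcal P=O(\eta^2)$. Optimizing over such steps gives
$$\max L_t\ge c\,|\sigma_t\nabla\Psi_t(\mu_t,\sigma_t)|^2.$$
By Lemma 5(i), $\sum_t\max L_t<\infty$. Hence
$$\sigma_t\nabla\Psi_t(\mu_t,\sigma_t)\to0.\tag{15}$$
Every limit point with $\sigma>0$ is therefore critical.

Now let $(\bar\mu,0)$ be a limit point. The $\sigma$-derivative of $\Psi_\infty$ vanishes there by symmetry. Suppose that $g=\nabla_\mu\Psi_\infty(\bar\mu,0)\ne0$, and put $v=g/|g|$. Choose $d_0$ such that, for all large $t$,
$$\langle v,\nabla_\mu\Psi_t(\mu,\sigma)\rangle\ge|g|/2\qquad\text{whenever }|\mu-\bar\mu|\le d_0,\ 0\le\sigma\le d_0.$$
At $\sigma=0$ this bounds the slope $G$ from below. By Lemma 5(iii), Corollary 1(ii) applies from each sufficiently late iterate close to $(\bar\mu,0)$. So infinitely many iterates have $\sigma_t\in[\sigma_*,2\sigma_*]$ and $|\mu_t-\bar\mu|\le d_0$. At these iterates $|\sigma_t\nabla\Psi_t|\ge\sigma_*|g|/2$, contradicting (15).

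For global optimality, use backward induction on $h$. If $V_{h+1}^{(\infty)}=V_{h+1}^*$, then $Q_h^{(\infty)}=Q_h^*$. The function $\Psi_\infty$ is then concave, so its critical points are maximizers. Therefore
$$V_h^{(\infty)}(s)=\lim_t\Psi_t(\mu_t,\sigma_t)=\max\Psi_\infty=\max_aQ_h^*(s,a)=V_h^*(s).$$

**Part (ii).** We again use backward induction. Suppose that (4) holds almost everywhere at stage $h+1$, as it does trivially at stage $H+1$. By (13) and dominated convergence, $Q_h^{(t)}(s,\cdot)$ and its gradient converge to those of $Q_h^{\mu_0}(s,\cdot)$ as $\sigma_0\to0$. The convergence is uniform in $t$ and locally uniform in the action.

Fix a state with $\nabla_aQ_h^{\mu_0}(s,\mu_0(s))\ne0$. The hypothesis of Corollary 1 then holds around $\bar\mu=\mu_0(s)$, with $d_0$ and $M$ independent of small $\sigma_0$. Hence
$$\sup_t\big(|\mu_t(s)-\mu_0(s)|+\sigma_t(s)\big)\to0\qquad\text{as }\sigma_0\to0.$$
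Since $V_h^{(t)}(s)=\Psi_t(\mu_t,\sigma_t)$, this proves (4) at stage $h$.

The concave instance $H=1$, $r_1(s,a)=-|a|^2$, with a nonzero constant $\mu_0$, gives the "only if" statement. ∎

### C.3 Proof of Proposition 1

**Linear advantages.** Consider first
$$L_0(m,\tau)=\mathbb E\min\{\rho z,\bar\rho z\}.$$
Its supremum is positive, since $\partial_mL_0(0,0)=1$. It is bounded above by $\mathbb E[\bar\rho z]$, which tends to zero as $(m,\tau)$ leaves compact sets. So its maximizers form a nonempty compact set. We claim that each of them has $\tau<0$.

At a maximizer, $0<L_0\le\mathbb E[\rho z]=m$. Let $\mathbb E'$ denote expectation under $z\sim\mathcal N(m,e^{2\tau})$, and put
$$\psi(z)=z\,\mathbf 1_{\{z>0,\ \rho<u\}}+z\,\mathbf 1_{\{z<0,\ \rho>\ell\}},\qquad\bar\psi=\mathbb E'\psi.$$
The first-order conditions say that $\psi-\bar\psi$ is orthogonal under $\mathbb E'$ to every polynomial of degree at most two.

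Suppose that $\tau\ge0$. By (2), $\log\rho$ is convex, has positive slope at zero, and is negative at zero. Thus $\{z>0:\rho<u\}=(0,z_+)$ for some finite $z_+>0$.

Orthogonality to $z$ gives $m\bar\psi=\mathbb E'[z\psi]>0$. Since $\psi<z_+$, we have $0<\bar\psi<z_+$. The function $\psi-\bar\psi$ is then positive on $(\bar\psi,z_+)$ and negative outside $[\bar\psi,z_+]$. It follows that
$$\mathbb E'\big[(\psi-\bar\psi)(z-\bar\psi)(z_+-z)\big]>0.$$
This contradicts orthogonality and proves the claim.

**General advantages.** Consider one state at which (R1) holds and $g=\partial_aQ(s,\mu)$ satisfies $|g|\ge1/M$. By symmetry, take $g>0$. Then
$$A/(\sigma g)=z+O\big(\sigma(1+|z|)^{M+2}\big).$$
As $\sigma\to0$, we get $L/(\sigma g)\to L_0$ uniformly on compact sets. We also have $L/(\sigma g)\le\mathbb E[\bar\rho z]+O(\sigma)$ everywhere. So the maximizers of $L$ approach those of $L_0$. For small $\sigma$ they satisfy $|m|\le C$ and $\tau\le-c$.

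As long as $|g|\ge1/M$, the standard deviation thus decays geometrically, and the mean moves by $O(\sigma_0)$ in total. This replaces Corollary 1(i) in the proof of Theorem 2(ii), and the rest of that proof is unchanged. ∎

## D Proof of Theorem 3

### D.1 Standard Identities and Regularity

For a stabilizing $K$, let $\mathbf P$ solve
$$\mathbf P=\mathbf Q+K^\top\mathbf RK+(\mathbf A+\mathbf BK)^\top\mathbf P(\mathbf A+\mathbf BK).\tag{16}$$
Put $\boldsymbol\Gamma=\mathbf R+\mathbf B^\top\mathbf P\mathbf B$, $\mathbf E=\boldsymbol\Gamma K+\mathbf B^\top\mathbf P\mathbf A$, and $g=\|\mathbf E\|_F$. The relative value function is $-s^\top\mathbf Ps$. Direct expansion gives
$$J=\operatorname{tr}(\mathbf{PW})+\sigma^2\operatorname{tr}\boldsymbol\Gamma,\qquad A(s,Ks+y)=-2y^\top\mathbf Es-y^\top\boldsymbol\Gamma y+\sigma^2\operatorname{tr}\boldsymbol\Gamma,$$
$$\hat A=A(s,a)-2(\mathbf As+\mathbf Ba)^\top\mathbf P\zeta-\big(\zeta^\top\mathbf P\zeta-\operatorname{tr}(\mathbf{PW})\big).$$
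The stationary law is $\mathcal N(0,\mathbf X)$, where $\mathbf X\succeq\mathbf W$ depends smoothly on $(K,\sigma^2)$.

The set $\Omega=\{(K,\sigma):K\text{ stabilizing},\ \sigma\ge0,\ J\le\bar J\}$ is compact. Indeed, $\mathbf P$ and $\sigma$ are bounded on it, and so is $K$, since $\mathbf P\succeq K^\top\mathbf RK$. Any limit satisfies (16) with $\mathbf P\succ0$ and is therefore stabilizing.

All updates from $\Omega$ are $M$-regular in the Gaussian case, for a single $M$. The formulas above give (R1) and the upper bounds in (R2). For the lower bound, average $\hat A$ over $\pm\zeta$ and argue as in (14). This yields
$$\kappa\ge\tfrac12\mathbb E|\zeta^\top\mathbf P\zeta-\operatorname{tr}(\mathbf{PW})|\ge c.$$
If $g>0$, the direction $v(s)=-\mathbf Es/g$ has slope
$$G=2\operatorname{tr}(\mathbf{EXE}^\top)/g\ge cg.\tag{17}$$

Averaging the advantage under the stationary law of another stabilizing policy gives the performance difference identity
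$$J(K,\sigma)-J(K',\sigma')=\mathbb E_{s\sim\nu',\,a\sim\pi'}A(s,a).\tag{18}$$
Let $\mathcal E=J-J^*$. Apply (18) to the optimal policy and bound $A$ by its maximum over $y$. This is the gradient domination argument of Fazel et al. (2018). Together with the formula for $J$, it gives
$$c\sigma^2\le\mathcal E\le C(g^2+\sigma^2)\qquad\text{on }\Omega.\tag{19}$$

### D.2 Descent

**Lemma 6 (One-Step Descent).** *Let $\epsilon=1-\ell$, and assume the conditions of Theorem 3(i) with $\epsilon_0$ sufficiently small. From every $(K,\sigma)\in\Omega$ with $\sigma>0$, a maximizer exists. Every maximizer is stabilizing, has $|\tau|\le C\epsilon$, and satisfies*
$$J(K,\sigma)-J(K',\sigma')\ge\frac{c\,\epsilon\,\sigma(g+\sigma)}{\log(2+1/\sigma)}.$$
*The constants depend only on the system and $\bar J$.*

*Proof.* Write $m(s)=\Delta s$, so that $K'=K+\sigma\Delta$.

*Step 1: the step is small.* At $(s,z)=(0,0)$ we have $\hat A=J-\zeta^\top\mathbf P\zeta$, which takes both signs with positive probability. By continuity and compactness, there is a fixed ball around $(0,0)$ on which $p_\pm$ and the density of $(s,z)$ are at least $c$.

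Suppose that $L\ge0$. Since $u-\ell\le3\epsilon$, inequality (6) bounds the integral of $|\rho-1|$ over this ball by $C\epsilon$. By Markov's inequality, $|\log\rho|\le C\epsilon$ on half of the ball. The function $\log\rho$ is quadratic in $(s,z)$, so Lemma 1 gives
$$\|\Delta\|+|\tau|\le C\epsilon.$$
Thus a maximizer exists. For small $\epsilon_0$, its gain lies in a fixed compact set of stabilizing gains, and $\|\mathbf X'-\mathbf X\|\le C\sigma\epsilon$.

*Step 2: the surrogate is accurate.* We have
$$\mathbb E_{a\sim\pi'}A(s,a)=-s^\top(2\sigma\Delta^\top\mathbf E+\sigma^2\Delta^\top\boldsymbol\Gamma\Delta)s-\sigma^2(e^{2\tau}-1)\operatorname{tr}\boldsymbol\Gamma.$$
The surrogate $S$ averages this over $\nu$, and (18) averages it over $\nu'$. Hence
$$|J(K,\sigma)-J(K',\sigma')-S|\le C\epsilon^2\sigma^2(g+\sigma).\tag{20}$$

*Step 3: a good step exists.* Consider $\Delta=-\eta\mathbf E/g$ and $\tau=-\eta$, taking $\Delta=0$ if $g=0$. For small $\eta>0$, the formula in Step 2 gives
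$$S\ge c\eta\sigma(g+\sigma).$$

Let $Z=1+|s|^2+|z|^2$, which has exponential tails uniformly on $\Omega$. For this step, $|\log\rho|\le C\eta Z$, and also $\kappa\le CZ$. Since $u>1/\ell$, clipping requires $|\log\rho|\ge\epsilon$. Therefore
$$\mathcal P\le C\eta\,\mathbb E\big[Z^2e^{C\eta Z};\ C\eta Z\ge\epsilon\big]\le C\eta\,e^{-c\epsilon/\eta}.$$
Choose $\eta=c_1\epsilon/\log(2+1/\sigma)$. For small $c_1$,
$$e^{-c\epsilon/\eta}=(2+1/\sigma)^{-c/c_1}\le2^{\,2-c/c_1}\sigma^2,$$
so $\mathcal P$ is at most half of the lower bound on $S$.

At a maximizer, it follows that
$$S\ge L\ge\frac{c\epsilon\sigma(g+\sigma)}{\log(2+1/\sigma)}.$$
The quantity $\sigma\log(2+1/\sigma)$ is bounded on $\Omega$. So for small $\epsilon_0$, the error in (20) is at most half of this lower bound. ∎

### D.3 Completing the Proof

**Part (i).** By Lemma 6, the iterates stay in $\Omega$ and $\mathcal E_t$ decreases. From now on, constants may depend on the range and the initialization.

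Let $y_t=\sigma_t^2/\mathcal E_t$. We first show that $\inf_ty_t>0$. By (17) and (19), there is $y_*>0$ such that $y_t\le y_*$ implies both $\sigma_t\le\bar\sigma$ and the slope condition of Theorem 1(ii). In that case $\sigma_{t+1}>\sigma_t$, and so $y_{t+1}>y_t$. In every case $y_{t+1}\ge y_t/2$, because $|\tau|$ is small by Lemma 6. Hence
$$y_t\ge\min\{y_0,y_*/2\}\qquad\text{for all }t.$$

Put $x_t=1+\log(\mathcal E_0/\mathcal E_t)$. Since $\sigma_t^2\ge c\mathcal E_t$, we have $\log(2+1/\sigma_t)\le Cx_t$. Lemma 6 now gives
$$\mathcal E_{t+1}\le(1-c/x_t)\mathcal E_t.$$
Thus $x_{t+1}\ge x_t+c/x_t$, and so $x_t^2\ge2ct$. This proves the upper bound.

By (19), $\sigma_t\to0$. For large $t$, Theorem 1(i) therefore gives
$$\log^2(1/\sigma_{t+1})\le\log^2(1/\sigma_t)+C.$$
Hence $\sigma_t\ge ce^{-C\sqrt t}$, and (19) proves the lower bound.

**Part (ii).** Take $\bar J=J(K_0,0)+1$. Since $K_0$ is suboptimal, (19) at $\sigma=0$ shows that $g>0$ at $K_0$. By continuity and (17), the hypothesis of Corollary 1 holds in a neighborhood of $(K_0,0)$. Maximizers exist there for small $\sigma$, because Theorem 1(i) makes the set $\{L\ge0\}$ compact.

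Corollary 1(i) gives convergence and the bound on $\|K_\infty-K_0\|$. For small $\sigma_0$, the limit is suboptimal by continuity of $J$. ∎

## E Proof of Theorem 4

We use the following consequence of the uniform-entropy maximal inequality (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1).

*Let $\theta$ range over a subset of the unit ball of a finite-dimensional normed space. Suppose that $|g_\theta|\le F$ and $|g_\theta-g_{\theta'}|\le F\|\theta-\theta'\|$, and let $\mathcal C$ be a suitably measurable VC class of sets. Then the average $\hat{\mathbb E}$ over $N$ independent samples satisfies*
$$\mathbb E\sup_{\theta,\ B\in\mathcal C}\big|(\hat{\mathbb E}-\mathbb E)[g_\theta\mathbf 1_B]\big|\le C\|F\|_{L^2}/\sqrt N,\tag{21}$$
*where $C$ depends only on the dimension and the VC dimension.*

Let $\theta=(m,\tau)$, let $\hat\theta$ be the sampled maximizer, and put $R=\sqrt{\log(1/\delta)}$. Normalize the direction so that $\|v\|=1$, which can only increase $|G|$.

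On the capped set of steps, (2) bounds $\rho$ and its first two derivatives in $\theta$ by $Ce^{|z|^2/10}$. We may therefore use the envelope $F=C|\hat A|e^{|z|^2/10}$, whose $L^2$ norm is bounded.

*Step 1: localization.* By (21), $\mathbb E\sup|\hat L-L|\le C/\sqrt N\le C\delta^2$. So $L(\hat\theta)\ge-\delta$ with probability $1-O(\delta)$. On this event, Lemma 2 places $\hat\theta$ in
$$\mathcal K=\{\|m\|\le C/R,\ |\tau|\le C/R^2\}.$$
This set lies in the interior of the cap.

*Step 2: first-order conditions.* Write $\hat L=\hat S-\hat{\mathcal P}$ for the sample version of (3). For $e\in\{v,\tau\}$, let
$$Z_e=\sqrt N\,(\partial_e\hat S-\partial_eS)(0).$$
Apply (21) to $\hat A(\partial_e\rho_\theta-\partial_e\rho_0)$, with $\mathcal K$ rescaled to unit size and envelope $CF/R$. It shows that the supremum over $\mathcal K$ of $|\sqrt N(\partial_e\hat S-\partial_eS)-Z_e|$ has expectation $O(1/R)$.

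The left and right derivatives of $\hat{\mathcal P}$ along $e$ equal
$$\hat{\mathbb E}\big[(\hat A_+\mathbf 1_{\{\rho>u\}}-(-\hat A)_+\mathbf 1_{\{\rho<\ell\}})\,\partial_e\rho\big],$$
up to an error of at most
$$\hat{\mathbb E}\big[|\hat A\,\partial_e\rho|\,\mathbf 1_{\{\rho\in\{\ell,u\}\}}\big].$$
For fixed $\theta$, these two averages have means $\partial_e\mathcal P$ and $0$. The sets involved form VC classes, because $\log\rho$ ranges over a finite-dimensional linear space of functions of $(s,z)$.

On $\mathcal K$, the summands vanish unless $|z|\ge cR$. So we may use the envelope $F\mathbf 1_{\{|z|\ge cR\}}$, whose $L^2$ norm is $O(\delta^c)$. By (21), both averages have expected uniform deviation $O(\delta^c/\sqrt N)$.

At an interior maximizer, zero lies between the left and right derivatives of $\hat L$. Hence, on the event of Step 1,
$$|\sqrt N\,\partial_eL(\hat\theta)+Z_e|\le Y\qquad(e\in\{v,\tau\}),\tag{22}$$
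for a random variable $Y$ with $\mathbb EY\le C/R$.

*Step 3: condition (W) is unlikely.* The variable $Z_v$ is a centered, normalized sum of independent copies of $\hat A\langle v(s),z\rangle$. These copies have mean $O(\sigma)$ and bounded third moments. Their second moment is at least $\mathbb E[\kappa^2\langle v,z\rangle^2]\ge c$, by (R2) and Definition 1(a). Similarly, $Z_\tau$ has bounded variance.

Let $x=\sqrt N\sigma G$. Suppose that the event of Step 1 holds and that $\hat\theta$ satisfies (W). Lemma 4 with $\chi=1/R$, together with (22), gives
$$|x+Z_v|\le Y+\frac CR(|Z_\tau|+Y)+C\sqrt N(\sigma^2+\delta^4).$$
Since $|G|\ge1/M$, the last term is at most $C\sigma|x|+C/\sqrt N$. Put $\eta=R^{-1/2}$. By Markov's inequality, outside an event of probability $o(1)$, the display implies
$$|x+Z_v|\le\eta(1+|x|).$$

This last event has probability $o(1)$, uniformly in $x$:

- If $|x|\le\eta^{-1/2}$, it confines $Z_v$ to a fixed interval of length $O(\sqrt\eta)$. The Berry–Esseen theorem applies, since $N\ge\delta^{-4}$.
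- If $|x|>\eta^{-1/2}$, it forces $|Z_v|\ge\eta^{-1/2}/2$. Chebyshev's inequality applies.

Thus (W) fails with probability $1-o(1)$. We also have $|\tau|\le C/R^2$ on the event of Step 1, and $|\tau|\le1/10$ always. Therefore, for small $\delta$,
$$\operatorname{sign}(\ell u-1)\,\mathbb E[\tau]\ge\frac{c_0-o(1)}{R^2}-C\delta\ge\frac{c}{\log(1/\delta)}.$$

*Step 4: iteration.* Let $T$ be the exit time from $\mathcal D$. Before $T$, the conditional drift of $\log\sigma_t$ has the sign of $\ell u-1$ and size at least $\gamma=c/\log N$. The martingale part of $\log\sigma_{t\wedge T}$ has bounded increments.

Let $\ell u<1$. Azuma's inequality and a union bound over $t$ give a constant $C'$, depending on $\alpha$ and $N$ but not on $\sigma_0$, such that
$$\sigma_t\le C'\sigma_0e^{-\gamma t/2}\qquad\text{for all }t\le T$$
with probability at least $1-\alpha$. The cap gives $\|\mu_{t+1}-\mu_t\|\le\sigma_t$. On this event, the total movement up to time $T$ is therefore at most $C_{\alpha,N}\sigma_0$. For small $\sigma_0$, these bounds force $T=\infty$, which proves (i).

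Let $\ell u>1$. The martingale part is almost surely $o(t)$. On the event $T=\infty$, we would thus have $\sigma_t\to\infty$, which is impossible inside $\mathcal D$. Applying this argument from each visit proves (ii). ∎

## F Supplementary Related Works

**Convergence of PPO-Clip.** The closest result is that of Wang, Sharifi, and Fazlyab (2026). They also maximize a population clipped objective over Gaussian distributions, but they keep the covariance fixed and prove a stationarity rate. Jin, Li, and Wang (2024), Döring et al. (2026), and Su et al. (2026) analyze gradient-based implementations. Huang et al. (2026) obtain guarantees for regularized softmax-linear policies in a regime where clipping leaves the updates unchanged.

Reading the clipped objective as a surrogate minus a nonnegative penalty, as in (3), follows Kuba, Schroeder de Witt, and Foerster (2022), and so does the monotonicity argument in Lemma 5. This reading is closely related to the hinge-loss view used by Huang et al. (2024).

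**Premature Loss of Exploration.** Hämäläinen et al. (2020) observed variance shrinkage in PPO experimentally and proposed a modified update. A similar failure is well known for Gaussian estimation-of-distribution methods (Hansen 2016; Ollivier et al. 2017).

For language models, Yu et al. (2025) proposed raising the upper clip, and Park et al. (2025) showed that the two clips push the entropy in opposite directions. The qualitative link between asymmetric clipping and exploration is due to these works. To our knowledge, the threshold $\ell u=1$ and its role as the exact condition for global optimality are new.
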